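# A short proof of pointwise consistency for functional kernel regression under covariance conditions, with a corrected uniform result

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the pointwise consistency theorem of Benhenni, Hedli-Griche, Rachdi and Vieu (2008) for kernel regression with a functional covariate and long memory. It applies under their assumptions, at every point where their covariance condition holds. We show by counterexamples that their uniform consistency statement is false as written, and we prove it under stronger bandwidth and covariance conditions.

*Key words:* Kernel regression, Functional data, Long memory, Convergence in probability

## 1 Introduction

Kernel smoothing is a standard way of regressing a real response on a curve or another functional observation; see Ferraty and Vieu (2006). For time series it is usually studied under mixing conditions, which are ill suited to slowly decaying correlations. Benhenni, Hedli-Griche, Rachdi and Vieu (2008), hereafter BHRV, replaced mixing by a bound on two sums of covariances. They stated pointwise consistency in their Theorem 3 and uniform consistency in their Theorem 4. Later work includes Benhenni et al. (2017) on mean squared errors with correlated noise, Hong and Linton (2016) on near epoch dependence, and Roy et al. (2026) on polynomial moment contraction.

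The pointwise proof of BHRV treats the estimator as a quotient. It proves convergence of the numerator and of the denominator, expands the error into three fractions, and shows that their random denominator is unlikely to be small. Hong and Linton (2016, Section 3.1) use a similar expansion with two fractions.

Here we truncate the error at 1, which does not affect convergence in probability. A one-line inequality then replaces the random denominator by its mean, and taking an expectation finishes the proof. No expansion of the quotient or event on the denominator is needed. Only the usual bias and variance estimates remain, at one line each.

Exchanging a random denominator for its mean is a known device when the ratio is bounded. See Agapiou et al. (2017, Theorem 2.1) for importance sampling, and Doukhan and Lang (2009) for more general moment bounds on ratios. Truncating the error lets us use it for unbounded responses with only two moments.

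Two claims in BHRV cannot be proved as printed, because they are false. Their Theorem 3 is worded for all points of the space, although the covariance condition is imposed only on a compact set. It must be read, as their proof requires, at points where that condition holds, and we prove it in full in this sense. Their Theorem 4 fails even for independent data. We give counterexamples to both claims and prove a uniform theorem under stronger assumptions.

Section 2 fixes the model and notation. Section 3 lists the assumptions and results, and Section 4 contains the proofs.

## 2 Problem of interest

Let $(H,d)$ be a semi-metric space: $d$ satisfies the axioms of a metric, except that distinct points may be at distance zero. Write $\mathcal B(x,u)$ for the closed ball with center $x$ and radius $u$. The pairs $(X_i,Y_i)$ take values in $H\times\mathbb R$ and have the same law as $(X,Y)$, where $\mathbb E|Y|<\infty$. They need not be independent or stationary. We wish to estimate $r(x)=\mathbb E(Y\mid X=x)$.

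Given a kernel $K\ge0$ and positive bandwidths $h=h_n\to0$, set

$$\Delta_i(x)=K\big(d(x,X_i)/h\big),\qquad \Gamma_i(x)=Y_i\Delta_i(x),\qquad \widehat r_h(x)=\frac{\sum_i\Gamma_i(x)}{\sum_i\Delta_i(x)},$$

with $0/0=0$. Sums over observations run from $1$ to $n$. As in BHRV, dependence is measured by $Q(x)=\max(|F(x)|,|G(x)|)$, where

$$F(x)=\sum_{i\ne j}\operatorname{cov}(\Delta_i(x),\Delta_j(x)),\qquad G(x)=\sum_{i\ne j}\operatorname{cov}(\Gamma_i(x),\Gamma_j(x)).$$

We also write $m(x)=\mathbb E\Delta_1(x)$ and

$$Z(x)=\Big|\sum_i\big(\Delta_i(x)-\mathbb E\Delta_i(x)\big)\Big|+\Big|\sum_i\big(\Gamma_i(x)-\mathbb E\Gamma_i(x)\big)\Big|.$$

## 3 Main results

In the assumptions below, $c_1,\dots,c_6$ and $\beta$ are positive constants.

*About the kernel:* the pointwise result uses

$$c_1\mathbf 1_{[0,1]}\le K\le c_2\mathbf 1_{[0,1]}.\tag{1}$$

The uniform result uses instead:

$$K\text{ is Lipschitz and nonincreasing on }[0,\infty),\text{ positive on }[0,1),\text{ and }K(1)=0.\tag{2}$$

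*About the concentration of $X$:* for a positive function $\varphi$ and all sufficiently small $u>0$,

$$c_3\varphi(u)\le \mathbb P(X\in\mathcal B(x,u))\le c_4\varphi(u),\qquad x\in H.\tag{3}$$

Together with (2) we require, for all sufficiently small $u>0$,

$$\int_0^u\varphi(s)\,ds\ge c_5\,u\,\varphi(u).\tag{4}$$

*About the regression operator:*

$$|r(x)-r(y)|\le c_6\,d(x,y)^\beta,\qquad x,y\in H.\tag{5}$$

*About the moments:* for some continuous function $\sigma$,

$$\mathbb E(Y^2\mid X=y)\le\sigma(y),\qquad y\in H.\tag{6}$$

*About the dependence:*

$$v_n(x):=\frac1{n\varphi(h)}+\frac{Q(x)}{n^2\varphi^2(h)}\longrightarrow0.\tag{7}$$

Condition (8) of BHRV says exactly that (7) holds uniformly on a compact set $S$. Where their text is imprecise, we follow their proofs. This concerns the definition of $\Gamma_i$, the endpoint values of $K$, and the range of $u$ in (3) and (4).

Both theorems rest on the following lemma.

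**Lemma 1** *Assume (5) and $0\le K\le c_2\mathbf 1_{[0,1]}$. Suppose that $m(x)>0$ and that $\mathbb E(Y^2\mid X=y)\le M$ on $\mathcal B(x,h)$. Then*

$$\min\big(1,|\widehat r_h(x)-r(x)|\big)\le c_6h^\beta+(1+|r(x)|)\frac{Z(x)}{n\,m(x)},\tag{8}$$

$$\mathbb EZ(x)^2\le 2c_2(1+M)\,n\,m(x)+4Q(x).\tag{9}$$

**Theorem 2** *Fix $x\in H$. Assume (1), (5), (6), and the lower bound of (3) at $x$ with $u=h$. Then there is a constant $C_x$ such that, for all large $n$,*

$$\mathbb E\min\big(1,|\widehat r_h(x)-r(x)|\big)\le c_6h^\beta+C_x\sqrt{v_n(x)}.$$

*In particular, if (7) holds at $x$, then $\widehat r_h(x)\to r(x)$ in probability.*

The last assertion is the pointwise theorem of BHRV. Under (7), the bound also gives the rate $O_{\mathbb P}(h^\beta+\sqrt{v_n(x)})$, which they do not state, though it can be extracted from their calculations.

The uniform statement of BHRV assumes (2)–(6), $\sup_Sv_n\to0$, and a covering of $S$ by $l_n=t_n^{-\alpha}$ balls of radius $t_n$. Its proof ends by adding $l_n\to\infty$ probabilities that are only known to tend to zero. Parts (ii) and (iii) below show that the gap cannot be filled. We use one further covariance sum,

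$$R(x)=\sum_{i\ne j}\operatorname{cov}(W_i(x),W_j(x)),\qquad W_i(x)=(1+|Y_i|)\mathbf 1\{d(x,X_i)\le2h\}.$$

**Proposition 3** *Let the $X_i$ be independent and uniform on $H=[0,1]$, with the usual distance. Let $\varphi(u)=u$ and $h=n^{-a}$, where $0<a<1$. Each of the following occurs for some stationary sequence $(X_i,Y_i)$ with $r$ and $\sigma$ constant.*

*(i) With $K(u)=(2-u)\mathbf 1_{[0,1]}(u)$, condition (7) holds uniformly on $[0,1/4]$, but $\widehat r_h(1)$ is not consistent.*

*(ii) With $K(u)=(1-u)_+$ and any $a>1/2$, the pairs are independent, but $\sup_H|\widehat r_h-r|\to\infty$ in probability.*

*(iii) With $K(u)=(1-u)_+$ and any $a$, we have $\sup_H(Q+|R|)=O(n^2\varphi^3(h))$, but*

$$\liminf_{n\to\infty}\ \mathbb P\Big(\sup_H|\widehat r_h-r|\ge\tfrac12\Big)>0.$$

In (ii) and (iii), all the hypotheses of Theorem 4 of BHRV hold with $S=H$ and $\alpha=1$. For $a=\gamma/3$, example (iii) has $\varphi(h)=n^{-\gamma/3}$ and $Q=O(n^{2-\gamma})$, the orders they use to illustrate long memory.

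For independent data some failure is to be expected. Classical uniform results need more than $nh\to\infty$, and their bandwidth conditions depend on the moments of $Y$; see Collomb (1979) and Mack and Silverman (1982).

**Theorem 4** *Assume (2)–(6) and let $S\subset H$ be compact. Suppose that one of the following holds.*

*(a) $S$ is covered by $l_n$ balls of radius $t_n$ with centers in $S$, where $t_n=o(h\varphi(h))$ and $l_n\sup_Sv_n\to0$.*

*(b) $n\varphi^2(h)\to\infty$ and $\sup_S(Q+|R|)=o(n^2\varphi^3(h))$.*

*Then $\sup_S|\widehat r_h-r|\to0$ in probability.*

Outer probability is understood if the supremum is not measurable. The proof combines Lemma 1 with the standard covering argument, as in Ferraty and Vieu (2006).

Alternative (a) involves only the covariances used by BHRV. Alternative (b) also involves $R$, but it needs no covering hypothesis and costs just one more power of $\varphi(h)$ than (7). It is sharp in two respects. By Proposition 3(ii), $n\varphi^2(h)$ cannot be replaced by $n\varphi^s(h)$ for any $s<2$. By Proposition 3(iii) with $a<1/2$, the $o$ cannot be replaced by $O$.

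## 4 Proofs

**Proof of Lemma 1.** We omit the argument $x$ from $\Delta_i,\Gamma_i,m,Z,F,G$ and $Q$. Let $e\in[0,1]$ be the left side of (8), and put

$$D=\sum_i\Delta_i,\qquad N=\sum_i(Y_i-r(x))\Delta_i .$$

Then $\mathbb ED=nm$, and $eD\le|N|$, even when $D=0$. Hence

$$e\,nm=eD+e(\mathbb ED-D)\le|N|+|D-\mathbb ED|\le|\mathbb EN|+(1+|r(x)|)Z.$$

Since $\Delta_1$ vanishes unless $d(x,X_1)\le h$, condition (5) gives

$$|\mathbb EN|=n\,\big|\mathbb E[(r(X_1)-r(x))\Delta_1]\big|\le c_6h^\beta\,nm,$$

and (8) follows. For (9), expand the two variances and use $\Delta_1^2\le c_2\Delta_1$:

$$\tfrac12\mathbb EZ^2\le\operatorname{var}\sum_i\Delta_i+\operatorname{var}\sum_i\Gamma_i\le n\,\mathbb E[(1+Y_1^2)\Delta_1^2]+F+G\le c_2(1+M)\,nm+2Q.\qquad\square$$

**Proof of Theorem 2.** We have $m(x)\ge c_1c_3\varphi(h)$, and Lemma 1 applies with $M=\sigma(x)+1$ for large $n$. Take expectations in (8), and bound $\mathbb EZ(x)\le(\mathbb EZ(x)^2)^{1/2}$ by (9). $\square$

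This completes the pointwise result. The remaining proofs concern the counterexamples and uniform convergence.

**Proof of Proposition 3.** Conditions (3) and (4) hold with $c_3=1$, $c_4=2$ and $c_5=1/2$. All the auxiliary random variables below are independent of $(X_i)$.

*(i)* Let $\xi$ be a single symmetric random sign, and put $Y_i=\xi\,\mathbf 1\{X_i>1/2\}$. Then $r=0$ and we may take $\sigma=1$. For $h<1/4$ we have $Q=0$ on $[0,1/4]$. However, $|\widehat r_h(1)|=1$ whenever some $X_i$ lies in $[1-h,1]$, which has probability $1-(1-h)^n\to1$.

*(ii)* Choose $b$ and $p$ with $1-a<b<1/p<1/2$. Let the $Y_i$ be independent, with $\mathbb P(Y_i>y)=y^{-p}$ for $y\ge1$. Then $\mathbb EY^2<\infty$, $r$ is constant, and $Q=R=0$.

Let $I$ be the index of the largest of $Y_1,\dots,Y_n$, and let $\nu$ count the $j\le n$ with $|X_j-X_I|\le h$. Since $K\le K(0)=1$ and the responses are positive,

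$$\widehat r_h(X_I)\ge Y_I/\nu.$$

The index $I$ is independent of $(X_i)$, so $\mathbb E\nu\le1+2n^{1-a}=o(n^b)$. Also $\mathbb P(Y_I\le n^b)=(1-n^{-bp})^n\to0$. Therefore $\widehat r_h(X_I)\to\infty$ in probability.

*(iii)* For each $k\ge2$, partition $[0,1]$ into $2^k$ intervals of equal length. Let $(J_{k,i})_{i\in\mathbb Z}$ be the stationary Markov chain on these intervals which, at each step, is redrawn uniformly with probability $q_k=2^{-k/a}$ and otherwise stays in place. Take the chains independent, and set

$$Y_i=\sum_{k\ge2}\mathbf 1\{X_i\in J_{k,i}\}.$$

Given $X_i$, the summands are independent Bernoulli variables with means $2^{-k}$. Thus $r=1/2$ and we may take $\sigma=1$.

We first bound the covariances. Clearly $F=0$. Both $\Gamma_i(x)$ and $W_i(x)$ have the form $U_i=(c+Y_i)\psi(X_i)$, with $c\in\{0,1\}$, $0\le\psi\le1$ and $\int_0^1\psi\le4h$. Given the chains, the $U_i$ are independent, with means $c\int_0^1\psi+\sum_k\int_{J_{k,i}}\psi$. So for $i\ne j$,

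$$\operatorname{cov}(U_i,U_j)=\sum_k(1-q_k)^{|i-j|}\operatorname{var}\Big(\int_{J_{k,0}}\psi\Big).$$

The variance on the right is at most $4h\,\mathbb E\int_{J_{k,0}}\psi\le16h^22^{-k}$. Consequently

$$0\le\sum_{i\ne j}\operatorname{cov}(U_i,U_j)\le16nh^2\sum_k2^{-k}\min(n,2/q_k).$$

Splitting the last sum at $2^k=n^a$ bounds it by two geometric sums, each $O(n^{1-a})=O(nh)$. Hence $\sup_H(Q+|R|)=O(n^2h^3)$.

Now, for large $n$, choose $k\ge2$ with $2h\le2^{-k}<4h$, so that $q_k<4^{1/a}/n$. The event $J_{k,1}=\dots=J_{k,n}$ has probability at least

$$(1-4^{1/a}/n)^n\longrightarrow\exp(-4^{1/a})>0.$$

On this event, let $x$ be the midpoint of $J_{k,1}$. Every observation with $\Delta_i(x)>0$ has $Y_i\ge1$. Thus either $\widehat r_h(x)\ge1$, or there is no such observation and $\widehat r_h(x)=0$. In both cases $|\widehat r_h(x)-r(x)|\ge1/2$. $\square$

**Proof of Theorem 4.** Throughout, $n$ is large, and $C$ denotes constants independent of $n$, of $x\in S$ and of the covering.

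We start with the small balls. Put $p_x(u)=\mathbb P(X\in\mathcal B(x,u))$ and $\kappa=c_3c_5/(2c_4)$, and choose $\theta\in(0,1)$ with $1-\theta\le\kappa$. For small $u$, conditions (3) and (4) give

$$2\kappa\,p_x(u)\le\frac1u\int_0^up_x(s)\,ds\le p_x(\theta u)+\kappa\,p_x(u).$$

So $p_x(\theta u)\ge\kappa p_x(u)$. By iteration, for each $\delta\in(0,1)$ there is $\kappa_\delta>0$ such that

$$p_x(\delta u)\ge\kappa_\delta\,p_x(u)\qquad\text{for all }x\text{ and all small }u.\tag{10}$$

In particular $p_x(2h)\le C\varphi(h)$. Since $K(\theta)p_x(\theta h)\le m(x)\le K(0)p_x(h)$, we also have $\varphi(h)/C\le m(x)\le C\varphi(h)$.

By continuity and compactness, $r$ and $\sigma$ are bounded on the set of points within some fixed distance of $S$. Lemma 1, with $c_2=K(0)$, therefore gives

$$\min\Big(1,\sup_S|\widehat r_h-r|\Big)\le c_6h^\beta+\frac{C\sup_SZ}{n\varphi(h)},\qquad \mathbb EZ(x)^2\le Cn^2\varphi^2(h)\,v_n(x)\quad(x\in S).$$

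The function $Z$ is continuous, so its supremum on $S$ is measurable. It suffices to show that $\mathbb E\sup_SZ=o(n\varphi(h))$.

Cover $S$ by balls of radius $t\le h$ centered at $x_1,\dots,x_l\in S$, and let $L$ be the Lipschitz constant of $K$. If $d(x,x_j)\le t$, then $\Delta_i(x)$ and $\Delta_i(x_j)$ differ by at most $Lt/h$, and both vanish when $d(x_j,X_i)>2h$. Writing $W=\sum_iW_i$, we get

$$Z(x)\le Z(x_j)+\frac{Lt}h\big(W(x_j)+\mathbb EW(x_j)\big).$$

The elementary bound $\mathbb E\max_j|V_j|\le(\sum_j\mathbb EV_j^2)^{1/2}$ now yields

$$\frac{\mathbb E\sup_SZ}{n\varphi(h)}\le C\Big(l\sup_Sv_n\Big)^{1/2}+\frac{2Lt}{h}\cdot\frac{\mathbb E\max_jW(x_j)}{n\varphi(h)}.\tag{11}$$

Under (a), take the given covering; here $t_n\le h$ eventually, because $\varphi(h)\le1/c_3$. Since $\max_jW(x_j)\le\sum_i(1+|Y_i|)$, the last term of (11) is $O(t_n/(h\varphi(h)))$. Both terms tend to zero.

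Under (b), fix $\delta\in(0,1)$ and put $t=\delta h$. Take a maximal family of points of $S$ at mutual distances greater than $t$. The balls of radius $t$ around them cover $S$. The balls of radius $t/2$ are disjoint, so (3) and (10) give

$$l\le\frac1{\kappa_{\delta/2}\,c_3\,\varphi(h)}.$$

Thus $l\sup_Sv_n\to0$ by (b). Next, $\mathbb EW_1(x)\le\mathbb EW_1(x)^2\le Cp_x(2h)\le C\varphi(h)$ on $S$. Applying the same elementary bound to $V_j=W(x_j)-\mathbb EW(x_j)$, and using (b) again, we obtain

$$\frac{\mathbb E\max_jW(x_j)}{n\varphi(h)}\le C+\left(l\,\frac{Cn\varphi(h)+\sup_S|R|}{n^2\varphi^2(h)}\right)^{1/2}=C+o(1).$$

The left side of (11) therefore has upper limit at most $C\delta$, with $C$ independent of $\delta$. Letting $\delta\to0$ completes the proof. $\square$
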